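\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\rmk}{\medskip\noindent{\bf Remark:}\ }

\begin{document}
\title{Deterministic Toeplitz Designs at Nearly Linear Sparsity:\\ Binary Sequences, Restricted Isometry and System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\lambda\ge 1$ and $\eps>0$ we construct one infinite $\pm1$ sequence whose $n\times\lambda n$ Toeplitz matrices have bounded condition number on all vectors with $n^{1-\eps}$ nonzero entries, for all large $n$. A scalar multiple of each matrix therefore has the restricted isometry property (RIP) of order $n^{1-\eps}$, with a constant $\delta<1$ independent of $n$. For $\lambda<2$, a second design with bounded complex entries attains the same order with columns normalized to unit length. Both designs are computed in deterministic polynomial time. The exponent improves on the $3/8$ of Saligrama's cubic chirps and on the $1/2$ available from coherence, and no exponent above $1$ is possible. It follows that channels of nearly linear sparsity can be stably identified by $\ell_1$ minimization from consecutive responses to a fixed binary input. Our constant $\delta$ is close to one, and we do not obtain $\delta\to0$.
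\end{abstract}

\section{Introduction}

To identify a linear time-invariant system one applies a known input and records the output over an interval of time. The measurements are the product of a Toeplitz matrix with the impulse response. In multipath channel estimation the impulse response is long and sparse, so one hopes to use fewer measurements than unknowns. The input should have bounded amplitude, and preferably it should not depend on the duration of the experiment.

The usual tool for such questions is the restricted isometry property \cite{CT}. Random Toeplitz matrices were analyzed in \cite{HBRN}, and they have the RIP at an order that is linear in the number $n$ of rows, up to logarithms \cite{KMR}. Much less is known for deterministic inputs. Saligrama \cite{Sal} studied the chirp $\exp(2\pi i\alpha t^3)$, with $\alpha$ the golden ratio. His main theorem gives RIP order $n^{3/8}/(\sqrt\lambda\log n)$ for its $n\times\lambda n$ Toeplitz matrices. Other deterministic Toeplitz designs, such as \cite{DA}, rest on coherence, which cannot certify an order beyond $O(\sqrt n)$ when $\lambda>1$. Deterministic filters are also used in \cite{LGL}, but with random sampling times.

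More is known when no structure is imposed. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} reached order $n^{1/2+\eps_0}$, and K\"ummerle and Mixon \cite{KM} recently reached $n^{2/3-o(1)}$, both with $\delta\to0$. Guruswami, Lee and Razborov \cite{GLR} gave explicit matrices that allow recovery at nearly linear sparsity, without a small RIP constant. None of these matrices is Toeplitz.

In this paper we reach order $n^{1-\eps}$ with Toeplitz matrices. As in \cite{Sal}, we ask for an RIP constant $\delta<1$, and we require in addition that it be independent of $n$. Theorem~\ref{thm:binary} achieves this for every aspect ratio $\lambda$ with a single binary sequence, after multiplying the matrix by a scalar. Theorem~\ref{thm:normal} achieves it for $\lambda<2$ in the exact normalization of \cite{Sal}, where the columns have unit length. We do not obtain that normalization for $\lambda\ge2$. Nor do we address the problem, posed in \cite{KM}, of passing the exponent $2/3$ with $\delta\to0$.

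Several ingredients are borrowed. Imposing incoherent local measurements along expanders of several sizes is the idea of \cite{GLR}. Our expanders are the multiplicity code graphs of Kalev and Ta-Shma \cite{KT}, analyzed by the polynomial method of \cite{GUV,Kop}. Removing exponentials one at a time from a sum is a classical device \cite{Har}. We round to signs with the deterministic form \cite{LRR} of the Lovett--Meka theorem \cite{LM}; discrepancy theory was used to shape the spectrum of a binary sequence in \cite{BBMST}. The new difficulty is that a Toeplitz matrix adds all of these measurements together in one output signal, and an infinite input also adds together the measurements meant for different lengths. We arrange algebraically that only a bounded number of them meet near any one frequency. They can then be separated at bounded cost.

Section~\ref{sec:setup} gives the definitions and their consequence for identification. Section~\ref{sec:seq} constructs the binary sequence. Section~\ref{sec:mat} treats normalized columns, and Section~\ref{sec:disc} discusses limitations.

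\section{Problem Setup}\label{sec:setup}

Let a system with impulse response $g\in\C^p$ be driven by $u_0,u_1,\dots$. Its first $n$ steady state outputs are
\begin{equation}\label{eq:model}
y=U_{n,p}\,g+w,\qquad U_{n,p}=[u_{p-1+t-s}]_{0\le t<n,\ 0\le s<p},
\end{equation}
where $w$ is noise. Throughout, $\lambda\ge1$ and $0<\eps<1$ are fixed, and $p\le\lambda n$.

\begin{definition}
A matrix $\Phi$ has the \emph{RIP of order $k$ with constant $\delta<1$} if
\[
(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2
\]
for every $x$ with at most $k$ nonzero entries. A matrix has the \emph{normalized RIP} if this holds after each column is scaled to unit length.
\end{definition}

The normalized RIP is the notion used in \cite{Sal}. Our lower bounds will hold on the cone
\[
\mathcal K_k=\{x:\ \|x\|_1\le\sqrt k\,\|x\|_2\},
\]
which contains all $k$-sparse vectors. Such a bound gives stable recovery however close $\delta$ is to one. The argument is standard; compare \cite{KaT}.

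\begin{proposition}\label{prp:rec}
Suppose that $\|U_{n,p}x\|_2^2\ge c_1n\|x\|_2^2$ on $\mathcal K_k$, and that $\|w\|_2\le\sigma\sqrt n$ in \eqref{eq:model}. Let $g^*$ minimize $\|g'\|_1$ subject to $\|y-U_{n,p}g'\|_2\le\sigma\sqrt n$. Then, for every set $S$ with $|S|\le k/16$,
\[
\|g^*-g\|_2\le \frac{2\sigma}{\sqrt{c_1}}+\frac{4\|g_{S^c}\|_1}{\sqrt k}.
\]
\end{proposition}

\begin{proof}
Put $x=g^*-g$. If $x\in\mathcal K_k$, use $\|U_{n,p}x\|_2\le2\sigma\sqrt n$. Otherwise minimality gives
\[
\sqrt k\|x\|_2<\|x\|_1\le2\|x_S\|_1+2\|g_{S^c}\|_1\le\tfrac12\sqrt k\|x\|_2+2\|g_{S^c}\|_1.\qedhere
\]
\end{proof}

Reversing the order of the columns affects none of these properties. We therefore work with
\[
(H(u)x)(t)=\sum_{s=0}^{p-1}u_{t+s}x_s,\qquad 0\le t<n.
\]
We write $e(\theta)=\exp(2\pi i\theta)$ and $\hat x(\theta)=\sum_sx_se(s\theta)$. Frequencies lie in $\R/\Z$, and $\|\theta\|$ is the distance from $\theta$ to $\Z$. By Parseval's identity, $\|H(a)\|\le\|\hat a\|_\infty$ for every summable sequence $a$. Set
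\[
d=\lceil14/\eps\rceil,\qquad D=2d^2.
\]
The letters $c,C$ denote positive constants that depend only on $\lambda$ and $\eps$. In particular they do not depend on the design parameters $r$ and $W$ introduced below. A sequence is \emph{explicit} if a deterministic algorithm outputs its first $N$ terms in time polynomial in $N$, with real arithmetic counted as in \cite{LRR}.

\section{Sequence Design}\label{sec:seq}

Our main result is the following.

\begin{theorem}\label{thm:binary}
There are an explicit infinite sequence $u_t\in\{-1,1\}$ and constants $0<c_1<c_2$, all depending only on $\lambda$ and $\eps$, with the following property. For every sufficiently large $n$, every $p\le\lambda n$ and every $x\in\C^p$ in $\mathcal K_k$ with $k=n^{1-\eps}$,
\[
c_1n\|x\|_2^2\le\|U_{n,p}x\|_2^2\le c_2n\|x\|_2^2 .
\]
In particular $\sqrt{2/((c_1+c_2)n)}\;U_{n,p}$ has the RIP of order $n^{1-\eps}$ with constant $(c_2-c_1)/(c_2+c_1)$.
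\end{theorem}

\rmk Any $n+1$ columns are dependent, so the exponent is optimal up to $\eps$. By Proposition~\ref{prp:rec}, every system with at most $n^{1-\eps}/16$ nonzero taps is identified stably, and exactly in the absence of noise.

\medskip
We need three tools. The first is a set of frequencies that detects every sparse vector and has no large clusters. The second shows that tones at such frequencies can be separated from $n$ samples. The third rounds a real sequence to signs. We then define the sequence and prove the theorem.

\paragraph{Frequency Sets:}
Let $B,r$ be positive integers, and let $q$ be a prime that is large in terms of $d$, $B$ and $r$. Put $m=q^d$ and $\psi(y)=e(y/q)$. Let $V$ be the space of polynomials $f=\sum_{i<d}f_iX^i$ over $\F_q$. The following lemma is a crude form of the results of \cite{KT,Kop}.

\begin{lemma}\label{lem:list}
Let $1\le j\le d$, and let $\mathcal B\subset\F_q^{j+1}$ have at most $q^j$ elements. Then at most $q^{j+2}$ polynomials $f\in V$ satisfy $(\xi,f(\xi),\dots,f^{(j-1)}(\xi))\in\mathcal B$ for $q/(4r)$ or more values of $\xi\in\F_q$.
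\end{lemma}

\begin{proof}
Let $h=\lfloor q/(4rd)\rfloor$. There are at least $h^{j+1}/(j+1)!>q^j$ monomials of degree at most $h$ in $j+1$ variables. Hence some nonzero $Q(X,Y_0,\dots,Y_{j-1})$ of degree at most $h$ vanishes on $\mathcal B$. The polynomial $Q[f]=Q(X,f,\dots,f^{(j-1)})$ has degree less than $q/(4r)$. So $Q[f]=0$ for each $f$ that we are counting.

Put $Q_0=Q$. As long as $Q_i$ involves a $Y$ variable, let $Y_{a_i}$ be the one of highest index, and put $Q_{i+1}=\partial Q_i/\partial Y_{a_i}$. This is nonzero because $h<q$. After at most $h$ steps we reach a nonzero polynomial in $X$ alone. Thus, if $Q[f]=0$, there is $i<h$ with $Q_i[f]=0\ne Q_{i+1}[f]$. The latter has degree less than $q$, so $Q_{i+1}[f](\xi)\ne0$ for some $\xi\in\F_q$.

For $\nu\ge1$, the $\nu$th derivative of $Q_i[f]$ is $Q_{i+1}[f]\,f^{(a_i+\nu)}$ plus a fixed polynomial in $X$ and lower derivatives of $f$. Hence $f(\xi),\dots,f^{(j-1)}(\xi)$ determine all derivatives of $f$ at $\xi$, and these determine $f$ since $q>d$. There are at most $h\cdot q\cdot q^j$ choices for $i$, $\xi$ and these values.
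\end{proof}

For an integer $0\le a<m$ with base $q$ digits $a_0,\dots,a_{d-1}$, put $\langle a,f\rangle=\sum_ia_if_i\in\F_q$. For $0\le j\le d-3$ and $\xi\in\F_q$ define
\[
F_{j,\xi}(a)=\sum_{i=j}^{d-1}\langle a,(X-\xi)^i\rangle^2,\qquad
G_{j,\xi}(a)=\sum_{i=j}^{d-1}i\,\langle a,(X-\xi)^i\rangle^2 .
\]
Let $q'=\lfloor q/B\rfloor$, and let $I_b=\{bq',\dots,(b+1)q'-1\}\subset\F_q$ for $0\le b<B$. Given $L\subset\F_q$, let $\Theta(q,B,L)$ be the set of frequencies $(a+b/B)/m$ for which
\begin{equation}\label{eq:node}
F_{j,\xi}(a)=\xi^{2d}\quad\text{and}\quad G_{j,\xi}(a)\in I_b
\end{equation}
for some $0\le j\le d-3$ and some $\xi\in L$.

\begin{proposition}\label{prp:freq}
{\rm(a)} If $L_1,L_2,\dots$ are disjoint and $B_1,B_2,\dots$ are arbitrary, then the sets $\Theta(q,B_i,L_i)$ together have at most $D$ points, counted with multiplicity, in each interval $[a/m,(a+1)/m)$.

{\rm(b)} Let $|L|\ge q/(2r)$ and $k\le q^{d-13}$. If $x\in\mathcal K_k$ is supported in $[0,Bm)$, then
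\[
\frac1m\sum_{\theta\in\Theta(q,B,L)}|\hat x(\theta)|^2\ge\frac{\|x\|_2^2}{16Dr}.
\]
\end{proposition}

\begin{proof}
For fixed $a$ and $j$, the first equation in \eqref{eq:node} has degree exactly $2d$ in $\xi$. So for each $a$ at most $D$ pairs $(j,\xi)$ satisfy it. Each pair determines at most one set $L_i$ and at most one $b$. This proves (a). For (b), let $\|x\|_2=1$.

\emph{Step 1: change of basis.} Define $z$ on $V\times\Z_B$ by
\begin{equation}\label{eq:z}
\hat x\Big(\frac{a+b/B}{m}\Big)=\sum_{f,\beta}z(f,\beta)\,\psi(\langle a,f\rangle)\,e(b\beta/B).
\end{equation}
Parseval's identity gives $\|z\|_2=1$. If $x$ is a coordinate vector, the left side is a product of a unimodular function of $b$ and $d$ functions of the form $a_i\mapsto e(\alpha a_i)$. The Fourier coefficients of such a function on $\F_q$ are at most $\min\{1,(2q\|\alpha-f_i/q\|)^{-1}\}$ in modulus, and these bounds sum to at most $3+\log q$. Hence in general
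\[
\|z\|_1\le\sqrt B\,(3+\log q)^d\|x\|_1\le q^{(d-12)/2}.
\]

\emph{Step 2: block structure.} Let $\omega_{j,\xi}(a,b)$ be $q^2/q'$ if \eqref{eq:node} holds, and $0$ otherwise. Let $M_{j,\xi}$ be the positive semidefinite matrix whose quadratic form in $z$ is the average over $(a,b)$ of $\omega_{j,\xi}$ times the squared modulus of the right side of \eqref{eq:z}. Its entries are the averages of
\[
\omega_{j,\xi}(a,b)\,\psi(\langle a,f-f'\rangle)\,e(b(\beta-\beta')/B).
\]
Expanding the two conditions in characters gives
\[
\omega_{j,\xi}(a,b)=1+\sum_{(\alpha_1,\alpha_2)\in\F_q^2\setminus\{0\}}\gamma_{\alpha_1,\alpha_2,b}\,\psi\big(\alpha_1F_{j,\xi}(a)+\alpha_2G_{j,\xi}(a)\big),\qquad|\gamma_{\alpha_1,\alpha_2,b}|\le1 .
\]
The term $1$ contributes the identity matrix. For the other terms, use the coordinates $\langle a,(X-\xi)^i\rangle$, $0\le i<d$, in which the average over $a$ factors. The coordinates $i<j$ make it vanish unless $(X-\xi)^j$ divides $f-f'$. Each coordinate $i\ge j$ with $\alpha_1+i\alpha_2\ne0$ contributes a normalized Gauss sum of modulus $q^{-1/2}$, and at most one $i$ fails this condition.

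Thus $M_{j,\xi}$ is block diagonal, the block of $(f,\beta)$ being labelled by $(f(\xi),\dots,f^{(j-1)}(\xi))$. Every entry of $M_{j,\xi}-I$ has modulus at most
\[
\mu_j=q^2q^{-(d-j-1)/2}=q^{(5+j-d)/2}.
\]

\emph{Step 3: heavy blocks.} Call a block of $M_{j,\xi}$ \emph{heavy} if the $\ell_1$ norm of $z$ on it exceeds $\tau_j=q^{1-j}\|z\|_1$. For fixed $j$ there are at most $q^j$ heavy blocks over all $\xi$. Let $E_j$ be the set of $f$ whose block is heavy for at least half of the $\xi\in L$. Then $E_0=\emptyset$, and $|E_j|\le q^{j+2}$ by Lemma~\ref{lem:list}. Put $E_{d-2}=V$, which obeys the same bound. The sets
\[
A_j=(E_{j+1}\setminus E_j)\times\Z_B,\qquad0\le j\le d-3,
\]
cover $V\times\Z_B$, and $|A_j|\le q^{j+4}$.

Fix $(j,\xi)$, and let $A$ be the part of $A_j$ outside the heavy blocks. Since $\langle M_{j,\xi}(z-z_A),z-z_A\rangle\ge0$,
\[
\langle M_{j,\xi}z,z\rangle\ge\operatorname{Re}\langle M_{j,\xi}(2z-z_A),z_A\rangle
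\ge\|z_A\|_2^2-2\mu_j\tau_j\|z_A\|_1\ge\|z_A\|_2^2-2q^{-1/2}.
\]
The last step uses $\|z_A\|_1\le q^{(j+4)/2}$ and Step 1. Each point of $A_j$ lies in $A$ for at least half of the $\xi\in L$. Therefore
\[
\frac1{|L|}\sum_j\sum_{\xi\in L}\langle M_{j,\xi}z,z\rangle\ge\frac12-2dq^{-1/2}\ge\frac14 .
\]
Each frequency arises from at most $D$ pairs $(j,\xi)$, and $Bq'\ge q/2$. So the left side is at most
\[
\frac{2r}q\cdot\frac{q^2}{q'}\cdot\frac D{Bm}\sum_\theta|\hat x(\theta)|^2\le\frac{4Dr}m\sum_\theta|\hat x(\theta)|^2.\qedhere
\]
\end{proof}

We will also use the large sieve. If every arc of length $1/m$ contains at most $4D$ points of $\Theta$, and $x$ is supported on $N$ consecutive integers, then
\begin{equation}\label{eq:sieve}
\sum_{\theta\in\Theta}|\hat x(\theta)|^2\le C(m+N)\|x\|_2^2 .
\end{equation}
To see this, translate the support to $[0,N)$. Then sum the inequality $|\hat x(\theta)|^2\le m\int_J|\hat x|^2+2\int_J|\hat x\,\hat x'|$, where $J$ is the arc of length $1/m$ centered at $\theta$.

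\paragraph{Separation of Tones:}
Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $(1/2,1)$ and equals $1$ on $[0.6,0.9]$. Put $\chi_n(t)=\chi(t/n)$ and $K(\alpha)=(1+n\|\alpha\|)^{-33}$.

\begin{lemma}\label{lem:sep}
Let $n\le T\le2\lambda n$, where $n$ and $W$ exceed a constant depending on $\lambda$ and $d$. Let $Y=\sum_\nu Y_\nu$ be a finite sum of sequences
\[
Y_\nu(t)=\chi_n(t)P_\nu(t)z_\nu^t,\qquad z_\nu=|z_\nu|e(\theta_\nu),\quad0<|z_\nu|\le1,
\]
where the $P_\nu$ are polynomials of degree at most two. Assume the following.
\begin{itemize}
\item[(i)] The function $y\mapsto\chi(y)P_\nu(ny)|z_\nu|^{ny}$ and its first $33$ derivatives are bounded by $b_\nu$.
\item[(ii)] Every arc of length $W^2/T$ contains $\theta_\nu$ for at most $12D$ indices $\nu$.
\item[(iii)] For each $\nu$ in a set $\mathcal R$, we have $|z_\nu|\ge e^{-1/T}$ and $|z_{\nu'}/z_\nu-1|\ge1/(4T)$ for all $\nu'\neq\nu$. Moreover $P_\nu(t)$ is $a_\nu(t/T)^\ell$ plus terms of lower degree, where $\ell\in\{0,2\}$.
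\end{itemize}
Then
\begin{equation}\label{eq:sepa}
\|Y\|_2^2\ge cn\sum_{\nu\in\mathcal R}|a_\nu|^2-CnW^{-32}\sum_\nu b_\nu^2 .
\end{equation}
Furthermore, if $\|\alpha+\theta_\nu\|>W/T$ for all $\nu$, then
\begin{equation}\label{eq:sepb}
|\widehat{\chi_nY}(\alpha)|^2\le Cn^2W^{-32}\sum_\nu b_\nu^2K(\alpha+\theta_\nu).
\end{equation}
\end{lemma}

\begin{proof}
By (i) and repeated summation by parts,
\[
|\widehat{\chi_nY_\nu}(\alpha)|\le Cnb_\nu K(\alpha+\theta_\nu),\qquad
|\langle Y_\nu,Y_{\nu'}\rangle|\le Cnb_\nu b_{\nu'}K(\theta_\nu-\theta_{\nu'}).
\]
By (ii), an arc of length $1/n$ contains at most $12D$ of the frequencies. So for every $\beta$,
\begin{equation}\label{eq:tail}
\sum_{\nu:\ \|\beta-\theta_\nu\|>W/T}K(\beta-\theta_\nu)\le CW^{-32}.
\end{equation}
The Cauchy--Schwarz inequality now gives \eqref{eq:sepb}.

Join two indices when their frequencies are within $W/T$, and call the connected components clusters. A connected set of $12D+1$ indices would lie in an arc of length $12DW/T\le W^2/T$. So a cluster has at most $12D$ indices. Write $Y_{\mathcal C}=\sum_{\nu\in\mathcal C}Y_\nu$ for a cluster $\mathcal C$. By \eqref{eq:tail} and $2b_\nu b_{\nu'}\le b_\nu^2+b_{\nu'}^2$,
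\[
\|Y\|_2^2\ge\sum_{\mathcal C}\|Y_{\mathcal C}\|_2^2-CnW^{-32}\sum_\nu b_\nu^2 .
\]
It remains to show that $\|Y_{\mathcal C}\|_2^2\ge cn|a_\nu|^2$ for each $\nu\in\mathcal C\cap\mathcal R$.

Let $h_0=\lfloor n/(400D)\rfloor$. Take another index of $\mathcal C$, and let $\zeta=z_{\nu'}/z_\nu$ be the corresponding ratio. We claim that $|\zeta^h-1|\ge c$ for some $h=h(\zeta)$ in $\{1,\dots,h_0\}$. Indeed, if $|\zeta^h-1|<1/2$ for all these $h$, then
\[
|\zeta^{h_0}-1|=|\zeta-1|\,\Big|\sum_{h=0}^{h_0-1}\zeta^h\Big|\ge\frac{h_0}{8T}\ge c.
\]
Let $\mathsf S$ be the shift $(\mathsf Sy)(t)=y(t+1)$, and put
\[
\mathcal L=(\mathsf S^{h_0}-1)^\ell\prod_\zeta\big(\mathsf S^{h(\zeta)}-\zeta^{h(\zeta)}\big)^3 .
\]
This is a combination of shifts by at most $36Dh_0\le0.1n$. Since $|\zeta^{h(\zeta)}|\le e$, the moduli of its coefficients sum to at most $C$. The factor belonging to $\zeta$ annihilates $P_{\nu'}(t)\zeta^t$. Hence, for $0.6n\le t\le0.8n$, the operator $\mathcal L$ sends $z_\nu^{-t}Y_{\mathcal C}(t)$ to the constant
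\[
\ell!\,a_\nu\,(h_0/T)^\ell\prod_\zeta\big(1-\zeta^{h(\zeta)}\big)^3,
\]
whose modulus is at least $c|a_\nu|$. Since $|z_\nu^{-t}|\le e$ for $0\le t\le n$, taking $\ell_2$ norms completes the proof.
\end{proof}

\paragraph{Rounding to Signs:}
We use Theorem~1 of \cite{LRR} in the following form. Let $N\ge32$, let $v_i\in\R^N$ have norm at most one, let $y\in[-1,1]^N$, and let $\kappa_i\ge0$ satisfy $\sum_i\exp(-\kappa_i^2/16)\le N/32$. Then a deterministic polynomial time algorithm finds $y'\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that $\langle v_i,y'-y\rangle\le C\kappa_i$ for all $i$. Here $C$ is absolute.

\begin{lemma}\label{lem:round}
For $i=1,2$, let $\mathcal F_i$ be a family of $M_i$ vectors in $\C^N$ with entries of modulus at most one. Given $y\in[-1,1]^N$, one can compute $\sigma\in\{-1,1\}^N$ in deterministic polynomial time so that
\[
|\langle f,\sigma-y\rangle|\le C\min\Big\{\sqrt{M_i},\ \sqrt{N\log(2+M_i/N)}\Big\}\qquad(f\in\mathcal F_i,\ i=1,2).
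\]
\end{lemma}

\begin{proof}
Suppose that $N'\ge32$ coordinates are not yet $\pm1$. Apply the quoted theorem on these coordinates to the vectors $\pm\operatorname{Re}f/\sqrt{N'}$ and $\pm\operatorname{Im}f/\sqrt{N'}$, with parameter $4\sqrt{\log_+(256M_i/N')}$ for $f\in\mathcal F_i$. Each family contributes at most $N'/64$ to the sum in the hypothesis. The error in this round is at most $C\sqrt{N'\log_+(256M_i/N')}$. Since $N'$ at least halves in each round, the errors sum to the stated bound. The last coordinates, fewer than $32$, are rounded arbitrarily.
\end{proof}

\paragraph{The Sequence:}
Let $r$ be a large multiple of $4$, to be fixed at the end in terms of $\lambda$ and $\eps$. Put $\Lambda=2^r$ and $W=\Lambda^{1/4}$. A \emph{scale} is a power of two $T\ge\Lambda^{i_0}$, and \emph{generation $i$} consists of the $r$ scales with $\Lambda^i\le T<\Lambda^{i+1}$. Let $q_i$ be the largest prime with $q_i^d\le\Lambda^{i-3}$. For $T$ in generation $i$ put
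\[
m_T=q_i^d,\qquad B_T=\lceil T/m_T\rceil,\qquad L_T=\{0\le\xi<q_i:\ \xi\equiv\log_2T\pmod r\}.
\]
By Bertrand's postulate, $m_T\ge2^{-d}\Lambda^{i-3}$. Hence
\begin{equation}\label{eq:sizes}
2^{-d}\Lambda^{-4}T\le m_T\le\Lambda^{-3}T,\qquad T\le B_Tm_T\le2T .
\end{equation}
The $B_T$ are bounded in terms of $d$ and $r$. We can therefore choose $i_0$ so that Proposition~\ref{prp:freq} applies at every scale.

Let $\Theta_T$ be the union of $\Theta(q_i,B_T,L_T)$ and its reflection in $0$. The sets $L_T$ of one generation are disjoint. So by Proposition~\ref{prp:freq}(a), \emph{the $r$ sets $\Theta_T$ of one generation together have at most $4D$ points, with multiplicity, in any arc of length $1/m_T$}. The proof depends on this bound being independent of $r$.

Define the real sequence
\[
g_T(t)=m_T^{-1/2}\sum_{\theta\in\Theta_T}\sigma_{T,\theta}\,e(\theta t),\qquad\sigma_{T,\theta}=\sigma_{T,-\theta}\in\{-1,1\}.
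\]
It has period $B_Tm_T$ and at most $Dm_T$ free signs. Using Lemma~\ref{lem:round} with $y=0$, choose the signs so that $|g_T(t)|\le C\sqrt r$ for all $t$. With $\phi(y)=y^2e^{-y}$, put
\begin{equation}\label{eq:v}
v_t=\frac1r\sum_T\phi(t/T)\,g_T(t),\qquad t\ge0.
\end{equation}
Let $v'_t$ be the same sum restricted to $T\le t^2$. Since $\sum_T\phi(t/T)\le C$, both sequences take values in $[-1,1]$ when $r$ is large. Also $|v_t-v'_t|\le Ct^{-2}$ for $t\ge1$, and $v'$ is explicit.

We set $u_0=1$ and obtain $u$ by rounding $v'$ on each block $[S,2S)$, $S=1,2,4,\dots$. Call a frequency \emph{protected} for this block if it belongs to some $\Theta_T$ with $m_T\le S/\Lambda$. There are at most $CS/\Lambda$ protected frequencies. Write
\[
R_S(\alpha)=\sum_{t=0}^{S-1}(u_{S+t}-v'_{S+t})\,e(t\alpha).
\]
Apply Lemma~\ref{lem:round} to the vectors that evaluate $R_S$ on the grid $(WS)^{-1}\Z/\Z$. The second family consists of all $WS$ grid points. The first consists of those within $2W/S$ of a protected frequency, so it has at most $CSW^2/\Lambda=CS/W^2$ members. We get $|R_S|\le C\sqrt{rS}$ on the whole grid, and $|R_S|\le C\sqrt S/W$ on the first family. By Bernstein's inequality, $R_S$ varies by at most $2\pi\|R_S\|_\infty/W$ between adjacent grid points. For large $W$ it follows that
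\begin{equation}\label{eq:noise}
\|R_S\|_\infty\le C\sqrt{rS},\qquad|R_S(\alpha)|\le\frac{C\sqrt{rS}}W\ \text{ within $W/S$ of a protected frequency}.
\end{equation}
Each block is computed in time polynomial in $S$, so $u$ is explicit.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $n$ be large in terms of $\lambda$, $\eps$ and $r$. Let $T$ be the scale with $\lambda n\le T<2\lambda n$, and let $i$ be its generation. The matrix $H(u)$ involves only the terms $u_t$ with $t<2T$.

\emph{Step 1: one scale.} Let $T'$ be any scale. Let $t$ and $s$ range over intervals of length at most $N$ that start at $t_0\ge0$ and $s_0\ge0$. The matrix $[g_{T'}(t+s)]$ is the product of $[e(\theta t)]$, a diagonal matrix with entries $\pm m_{T'}^{-1/2}$, and $[e(\theta s)]$. By \eqref{eq:sieve} its norm is at most $C(m_{T'}+N)/\sqrt{m_{T'}}$. Next, $\phi((t+s)/T')$ is a sum of three products of a function of $t$ and a function of $s$. With \eqref{eq:sizes}, this shows that $[\phi((t+s)/T')g_{T'}(t+s)]$ has norm at most
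\begin{equation}\label{eq:scale}
C\Big(\frac{t_0+s_0+N}{T'}\Big)^2e^{-(t_0+s_0)/T'}\Big(\sqrt{T'}+\frac{\Lambda^2N}{\sqrt{T'}}\Big).
\end{equation}

\emph{Step 2: the upper bound.} For $T'\le T$, tile the matrix by squares of side $T'$ and sum \eqref{eq:scale}. This gives $C\Lambda^2\sqrt{T'}$. For $T'>T$, take $t_0=s_0=0$ and $N=T$, which gives $C\Lambda^2(T/T')^{3/2}\sqrt T$. Summing over the scales, $\|H(v)\|\le C\Lambda^2\sqrt n$. Summing \eqref{eq:noise} over $S\le T$, and using $\|v-v'\|_1\le C$, we get $\|H(u-v)\|\le C\sqrt{rn}$. This proves the upper bound for every $x$.

For the lower bound, let $x\in\mathcal K_k$ with $\|x\|_2=1$. Split \eqref{eq:v} as $v=v^{\rm near}+v^{\rm far}$, where $v^{\rm near}$ contains generations $i-1$, $i$ and $i+1$. Let $\rho$ be the restriction of $u-v$ to the blocks $[S,2S)$ with $T/(8\lambda)\le S\le T$. These blocks cover $[n/2,2T)$, so
\begin{equation}\label{eq:split}
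\chi_nH(u)x=Y+\chi_nH(v^{\rm far})x+\chi_nH(\rho)x,\qquad Y=\chi_nH(v^{\rm near})x .
\end{equation}

\emph{Step 3: the far scales.} Apply \eqref{eq:scale} with $t_0=\lceil n/2\rceil$, $s_0=0$ and $N=T$. In terms of $y=T/T'$, the bound is $C\sqrt n\,(y^{3/2}+\Lambda^2y^{5/2})e^{-y/(4\lambda)}$. For a far scale, $y$ is a power of two outside $[1/\Lambda,\Lambda]$. Hence
\begin{equation}\label{eq:far}
\|\chi_nH(v^{\rm far})x\|_2\le C\sqrt{n/\Lambda}.
\end{equation}

\emph{Step 4: the near scales.} We apply Lemma~\ref{lem:sep} to $Y$. The indices are the pairs $\nu=(T',\theta)$ with $T'$ near and $\theta\in\Theta_{T'}$. Put $x^{T',h}_s=(s/T')^he^{-s/T'}x_s$ for $h=0,1,2$; these vectors have norm at most one. Then
\[
z_\nu=e^{-1/T'}e(\theta),\qquad
P_\nu(t)=\frac{\sigma_{T',\theta}}{r\sqrt{m_{T'}}}\sum_{h=0}^2\binom2h\Big(\frac t{T'}\Big)^{2-h}\,\widehat{x^{T',h}}(\theta).
\]

Each derivative of $y\mapsto(\beta y)^he^{-\beta y}$ is bounded on $[1/2,1]$, uniformly in $\beta>0$. So (i) holds with $b_\nu=Cm_{T'}^{-1/2}\sum_h|\widehat{x^{T',h}}(\theta)|$. There are $3r$ near scales, and each has $n/m_{T'}\le C\Lambda^5$. Thus \eqref{eq:sieve} gives
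\begin{equation}\label{eq:b}
W^{-32}\sum_\nu b_\nu^2\le C\Lambda^{-8}\,r\Lambda^5\le C\Lambda^{-2}.
\end{equation}
Condition (ii) holds because there are three near generations and each has $1/m_{T'}\ge\Lambda^2/T$.

Let $\mathcal R$ consist of the indices with $T'=T$, and let $\nu\in\mathcal R$. Another index of scale $T$ has a frequency at distance at least $1/(B_Tm_T)\ge1/(2T)$ from $\theta_\nu$. An index of a different scale has $\big|\log|z_{\nu'}/z_\nu|\big|\ge1/(2T)$. So (iii) holds with $\ell=2$ and $|a_\nu|=|\widehat{x^{T,0}}(\theta)|/(r\sqrt{m_T})$.

The vector $x^{T,0}$ is supported in $[0,T)$, has norm at least $1/e$, and lies in $\mathcal K_{e^2k}$. Since $13/d<\eps$, \eqref{eq:sizes} gives $e^2k\le q_i^{d-13}$ for large $n$. Proposition~\ref{prp:freq}(b) therefore yields $\sum_{\mathcal R}|a_\nu|^2\ge cr^{-3}$. By \eqref{eq:sepa} and \eqref{eq:b}, for large $r$,
\begin{equation}\label{eq:Y}
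\|Y\|_2\ge c\,r^{-3/2}\sqrt n .
\end{equation}

\emph{Step 5: the rounding error.} Let $Z$ be the set of points within $W/T$ of a near frequency. It is symmetric about $0$. For each block that makes up $\rho$ we have $m_{T'}\le T/\Lambda^2\le S/\Lambda$ at all near scales, so the near frequencies are protected. Hence, for large $n$, \eqref{eq:noise} gives $|\hat\rho|\le C\sqrt{rn}$ everywhere and $|\hat\rho|\le C\sqrt{rn}/W$ on $Z$. By \eqref{eq:sepb} and \eqref{eq:b}, the integral of $|\widehat{\chi_nY}|^2$ over the complement of $Z$ is at most $Cn\Lambda^{-2}$. The sequence $t\mapsto\sum_s\rho_{t+s}x_s$, $t\in\Z$, has transform $\hat\rho(\alpha)\hat x(-\alpha)$. Applying Parseval's identity, and treating $Z$ and its complement separately, we get
\begin{equation}\label{eq:rho}
|\langle\chi_nH(\rho)x,Y\rangle|\le C\sqrt{rn}\Big(\frac{\|Y\|_2}W+\frac{\sqrt n}\Lambda\Big).
\end{equation}

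Finally, take the inner product of \eqref{eq:split} with $Y/\|Y\|_2$. By \eqref{eq:far}, \eqref{eq:Y} and \eqref{eq:rho},
\[
\|H(u)x\|_2\ge\sqrt n\,\big(c\,r^{-3/2}-Cr^22^{-r/4}\big).
\]
Since $c$ and $C$ do not depend on $r$, we can fix $r$ so that the right side is a positive multiple of $\sqrt n$.
\end{proof}

\section{Matrices with RIP Property}\label{sec:mat}

The normalized RIP requires the upper restricted eigenvalue to be less than $2$ when the columns have unit length. The constant $c_2$ of Theorem~\ref{thm:binary} is too large for this. If the input may depend on $n$, we can embed the frequency set in a flat spectrum and bring the upper bound down to nearly $\lambda$.

\begin{theorem}\label{thm:normal}
Let $0<\eta<1$. There are constants $c_0,C_0>0$, depending on $\lambda$, $\eps$ and $\eta$, with the following property. For every sufficiently large $n$ one can compute, in deterministic polynomial time, a periodic complex sequence with $|u_t|\le C_0$ such that for all $p\le\lambda n$:
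\begin{itemize}
\item[(a)] every column of $U_{n,p}$ has squared norm between $(1-\eta)n$ and $(1+\eta)n$;
\item[(b)] the matrix $\Phi$ obtained by normalizing these columns satisfies
\[
c_0\|x\|_2^2\le\|\Phi x\|_2^2\le(\lambda+\eta)\|x\|_2^2
\]
for every $x$ with at most $n^{1-\eps}$ nonzero entries.
\end{itemize}
In particular, if $\lambda+\eta<2$, then $U_{n,p}$ has the normalized RIP of order $n^{1-\eps}$ with a constant $\delta<1$ independent of $n$.
\end{theorem}

\begin{proof}
Let $W$ be a large even integer and $B=W^4$. Let $q$ be the least prime with $N=Bq^d\ge\lambda n$. By the prime number theorem, $N=(1+o(1))\lambda n$. Let $\Theta=\Theta(q,B,\F_q)$, which is a subset of $N^{-1}\Z/\Z$. Call $h\in\{0,\dots,N-1\}$ \emph{deleted} if $h/N$ is within $W/N$ of $\Theta$ but is not in $\Theta$. At most $2WDq^d=2DN/W^3$ indices are deleted. Define
\[
u_t=N^{-1/2}\sum_{h=0}^{N-1}\beta_h\,e(ht/N),\qquad
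\beta_h=\begin{cases}0&\text{if $h$ is deleted},\\ \sigma_{\lfloor h/W\rfloor}\,e(h^2/(2N))&\text{otherwise}.\end{cases}
\]
Each sign $\sigma_i$ enters $\sqrt N\,u_t$ with a coefficient of modulus at most $W$. By Lemma~\ref{lem:round} we can choose the signs so that $|u_t|\le CW$ for all $t$.

\emph{Column norms.} The positive measure $\mu=N^{-1}\sum_{t=0}^{N-1}|u_t|^2\delta_{t/N}$ has Fourier coefficients $\gamma_j=N^{-1}\sum_h\beta_{h+j}\overline{\beta_h}$, with indices taken modulo $N$. Since $N$ is even, $e(h^2/(2N))$ has period $N$. Let $0\le j\le W$. Then $\beta_{h+j}\overline{\beta_h}=e((2hj+j^2)/(2N))$ unless one of the two indices is deleted or they use different signs $\sigma_i$. This excludes at most $4DN/W^3+jN/W$ values of $h$. Hence
\[
1-C/W^3\le\gamma_0\le1,\qquad|\gamma_j|\le Cj/W\quad(1\le j\le W).
\]
The Erd\H{o}s--Tur\'an inequality \cite[Ch.~1]{Mon} states that for every arc $I$ and every positive integer $J$,
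\[
\big|\mu(I)-\gamma_0|I|\big|\le C\Big(\frac{\gamma_0}J+\sum_{j=1}^J\frac{|\gamma_j|}j\Big).
\]
Take $J=\lfloor\sqrt W\rfloor$ and a half-open arc of length $n/N$. Every column then has squared norm $(1+O(W^{-1/2}))n$. This gives (a) for large $W$.

\emph{Upper bound.} Let $\|x\|_2=1$. Then
\[
(H(u)x)(t)=\sum_ha_h\,e(ht/N),\qquad a_h=N^{-1/2}\beta_h\,\hat x(h/N),\qquad\sum_h|a_h|^2\le1 .
\]
Since $n\le N$, summing over a full period gives $\|H(u)x\|_2^2\le N$.

\emph{Lower bound.} Suppose also that $x$ has at most $n^{1-\eps}$ nonzero entries. Proposition~\ref{prp:freq}(b) with $r=1$ gives $\sum_{h/N\in\Theta}|a_h|^2\ge cW^{-4}$. Write $\chi_nH(u)x=Y+Y'$, where $Y$ collects the frequencies in $\Theta$. Lemma~\ref{lem:sep} applies to $Y$ with $T=N$, $\ell=0$, $b_h=C|a_h|$ and all indices in $\mathcal R$; condition (ii) follows from Proposition~\ref{prp:freq}(a). Thus
\[
\|Y\|_2^2\ge cnW^{-4}-CnW^{-32}.
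\]
Every frequency present in $Y'$ is more than $W/N$ from $\Theta$. Summing \eqref{eq:sepb} over these frequencies, and using $\sum_hK(\theta-h/N)\le C$, we get
\[
|\langle Y',Y\rangle|\le\Big(\sum_{h\text{ present in }Y'}|\widehat{\chi_nY}(-h/N)|^2\Big)^{1/2}\le CnW^{-16}.
\]
For large $W$ it follows that $\|H(u)x\|_2^2\ge\|Y\|_2^2-2|\langle Y',Y\rangle|\ge cnW^{-4}$.

Normalizing the columns amounts to a diagonal rescaling of $x$, which preserves its support. So (b) holds with lower bound $cW^{-4}$ and upper bound $(1+O(W^{-1/2}))N/n$. The latter is at most $\lambda+\eta$ when $W$, and then $n$, are large.
\end{proof}

\section{Discussion}\label{sec:disc}

The binary input keeps three useful features of the chirps in \cite{Sal}. It has constant modulus. It does not depend on $n$, so the experiment may be stopped at any sufficiently late time. Its guarantee is unaffected by a constant Doppler shift, because replacing $u_t$ by $u_te(\alpha t)$ multiplies $U_{n,p}$ on both sides by diagonal unitary matrices. On the other hand, the sequence depends on $\lambda$ and $\eps$, it is produced by an algorithm and not by a closed formula, and we prove no decay rate for its autocorrelations. The constants in our proofs are far from practical.

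Two questions remain open here. The first is whether deterministic Toeplitz matrices can reach order $n^{1-\eps}$ with a small constant $\delta$, or at least with normalized columns when $\lambda\ge2$. The second is whether $\eps$ can be removed. The simulations in \cite{Sal} examine condition numbers at sparsity $n/5$, and our method does not reach sparsity proportional to $n$.

\begin{thebibliography}{99}\small
\bibitem{BBMST} P. Balister, B. Bollob\'as, R. Morris, J. Sahasrabudhe and M. Tiba, Flat Littlewood polynomials exist, \emph{Ann. of Math.} 192 (2020).
\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011).
\bibitem{CT} E. Cand\`es and T. Tao, Decoding by linear programming, \emph{IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{DA} H. M. Dolatabadi and A. Amini, Deterministic design of Toeplitz matrices with small coherence based on Weyl sums, \emph{IEEE Signal Process. Lett.} 26 (2019).
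\bibitem{GLR} V. Guruswami, J. R. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, \emph{Combinatorica} 30 (2010); arXiv:0709.0887.
\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM} 56 (2009).
\bibitem{Har} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, \emph{J. Math. Pures Appl.} 68 (1989).
\bibitem{HBRN} J. Haupt, W. U. Bajwa, G. Raz and R. Nowak, Toeplitz compressed sensing matrices with applications to sparse channel estimation, \emph{IEEE Trans. Inform. Theory} 56 (2010).
\bibitem{KT} I. Kalev and A. Ta-Shma, Unbalanced expanders from multiplicity codes, \emph{Proc. RANDOM} (2022).
\bibitem{KaT} B. S. Kashin and V. N. Temlyakov, A remark on compressed sensing, \emph{Math. Notes} 82 (2007).
\bibitem{Kop} S. Kopparty, List-decoding multiplicity codes, \emph{Theory of Computing} 11 (2015).
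\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475 (2026).
\bibitem{LRR} A. Levy, H. Ramadas and T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, \emph{Proc. IPCO} (2017); arXiv:1611.08752.
\bibitem{LGL} K. Li, L. Gan and C. Ling, Convolutional compressed sensing using deterministic sequences, arXiv:1210.7506 (2012).
\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015).
\bibitem{Mon} H. L. Montgomery, \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}, Amer. Math. Soc., 1994.
\bibitem{Sal} V. Saligrama, Deterministic designs with deterministic guarantees: Toeplitz compressed sensing matrices, sequence design and system identification, arXiv:0806.4958 (2008).
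\end{thebibliography}
\end{document}
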